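# Polynomial-Size LMIs Match the Common Lyapunov Vertex Conditions of SISO Interval Plants to Any Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the linear matrix inequalities (LMIs) that impose common Lyapunov variables on all $4^n$ vertices of an $n$th-order single-input-single-output (SISO) interval plant. It is shown that, for every fixed $\varepsilon>0$, they can be replaced by polynomially many LMIs at the price of a factor $1+\varepsilon$ in the interval widths. Each new LMI involves only $k$ uncertain coefficients, where $k$ is polynomial in $1/\varepsilon$ and independent of the plant and the controller. For a fixed central polynomial, the result covers fixed-order design with robust stability and finite frequency sensitivity bounds, and it leaves the controller and the bounds unchanged. It also covers quadratic stability and the quadratic $L_2$ gain of interval systems in block companion form with a fixed number of channels. The matrix cube theorem guarantees only the factor $\pi/2$ for these problems. An example shows that $k$ must grow at least as $\varepsilon^{-1/2}$.

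## I. Introduction

Fixed-order controller design is nonconvex. A standard remedy is to fix a central polynomial and to require strict positive realness (SPRness) of suitable transfer functions [3]. Gain bounds are obtained when two such functions share a Lyapunov matrix [4], and finite frequency ranges are handled by the generalized Kalman-Yakubovich-Popov (KYP) lemma [5]. For an interval plant, imposing common Lyapunov variables on the whole family gives one set of LMIs for each of $4^n$ vertices. The same growth occurs for quadratic stability, the usual certificate for time-varying coefficients. Kharitonov-type theorems [6] concern constant coefficients and do not supply a common Lyapunov matrix. The exact criterion in [7] treats two companion matrices, and the reduced vertex set in [8] is still exponential.

Ma et al. [1], building on [2], proposed five diagonally scaled LMIs in place of all the vertex LMIs. They state that the replacement is lossless, but it is only sufficient (Remark 1). The closest valid guarantees are constant factors. The matrix cube theorem of Ben-Tal and Nemirovski [9] bounds the loss in interval width by $\pi/2$ for real data, and Nesterov's theorem [10] gives $\sqrt{\pi/2}$ in a special case. Even in that case, testing a given uncertain LMI within a smaller constant factor is NP-hard [11]. Sum-of-squares relaxations [12] converge, but their general theory gives no level that is independent of the number of parameters. These facts suggest that a fixed loss is the price of avoiding the vertices.

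In this work, it is proved that the loss can be made arbitrarily small. The uncertain LMI is required to be a sum of uncertain LMIs with $k$ parameters each, in the spirit of [13]. Level $k=1$ is the relaxation of [9]. Theorem 1 shows that a level depending only on $\varepsilon$ attains the factor $1+\varepsilon$, provided the number of interval polynomials is bounded. Their degrees are unrestricted. The hardness result is avoided because the Lyapunov matrix may be changed. This freedom gives the dual variable a frequency representation, in which the powers of $s$ split into small, almost orthogonal groups. To the author's knowledge, no polynomial-size condition with a factor arbitrarily close to one was known for these problems.

The proof borrows the rank-one decomposition of [14], total positivity [15], shifting [16], ball growing [17], and volume sampling [18]. Its sampling step is related to [19].

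The paper is organized as follows. Section II states the problem. Section III proves the approximation theorem, and Section IV applies it to stability and performance. Section V gives an example that bounds the required level from below. Section VI concludes.

**Notations:** $A^T$ and $A^*$ are the transpose and conjugate transpose, and $\mathrm{He}(A)=A+A^*$. The symbol $\mathbf 1$ is the all-ones vector, $\mathbb E$ is expectation, and $j^2=-1$. A contraction is a linear map of norm at most one.

## II. Problem Statement

The plant is $b_\delta/a_\delta$, where $\delta\in[-1,1]^{2n}$ and
$$a_\delta=s^n+\sum_{i=1}^n(a_i^c+a_i^d\delta_i)s^{n-i},\qquad b_\delta=\sum_{i=1}^n(b_i^c+b_i^d\delta_{n+i})s^{n-i}.$$
The controller is $y/x$, with $x$ monic of degree $m$ and $\deg y\le m$. The characteristic polynomial $\chi_\delta=a_\delta x+b_\delta y$ is monic of degree $N=n+m$. The specifications are that, for all $\delta$, $\chi_\delta$ is Hurwitz, $|a_\delta x/\chi_\delta|<\rho_s$ on a frequency interval $\Omega_s$, and $|b_\delta y/\chi_\delta|<\rho_t$ on a frequency interval $\Omega_t$.

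Let a vector $z$ consist of blocks $z_0,\dots,z_N\in\mathbb C^p$, which stand for a signal and its derivatives, possibly followed by other coordinates. In the SISO problem $p=1$ and there are no other coordinates. A polynomial $f=\sum_{l\le N}f_ls^l\in\mathbb R^p[s]$ is identified with the vector satisfying $f^Tz=\sum_l f_l^Tz_l$. Define $E_0z=(z_0,\dots,z_{N-1})$, $E_1z=(z_1,\dots,z_N)$, and
$$\Lambda(P)=E_1^TPE_0+E_0^TPE_1. \tag{1}$$
This matrix represents the time derivative of the quadratic form with matrix $P$.

Put $\mathbf z(\omega)=(1,j\omega,\dots,(j\omega)^N)^T$. Let $\mathcal N(\Omega)$ be the cone of real symmetric $\Theta$ with $\mathbf z(\omega)^*\Theta\mathbf z(\omega)\ge0$ on $\Omega$. This is nonnegativity of a univariate polynomial on an interval, so it has an LMI description of size $O(N)$ [21]. The cone is invariant under addition of $\Lambda(P)$ for real symmetric $P$.

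Fix a monic Hurwitz central polynomial $d$ of degree $N$. The *vertex conditions* require a symmetric $P$ and $\Theta_s\in\mathcal N(\Omega_s)$, $\Theta_t\in\mathcal N(\Omega_t)$ such that the five matrices
$$\begin{aligned}
&\mathrm{He}(d\chi_\delta^T)-\Lambda(P),\\
&\mathrm{He}\big(d(\chi_\delta\pm\rho_s^{-1}a_\delta x)^T\big)-\Theta_s,\\
&\mathrm{He}\big(d(\chi_\delta\pm\rho_t^{-1}b_\delta y)^T\big)-\Theta_t
\end{aligned}\tag{2}$$
are positive definite at every vertex $\delta$. These are the common Lyapunov SPRness conditions of [1], written in the coordinates $z$ and with real band multipliers. For example, $\mathcal N([0,\omega_l])$ contains the generalized KYP term $\Lambda(P)+\omega_l^2E_0^TQE_0-E_1^TQE_1$ with $Q\succeq0$.

**Definition 1.** A Hermitian pencil $\mathcal A(\delta)=M+\sum_{i=1}^q\delta_iA_i$ is *positive* if it is positive definite on $[-1,1]^q$. It is *$k$-positive* if it is a sum of positive pencils, each involving at most $k$ parameters.

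For $k\ge q$ the two notions coincide. For $k<q$, $k$-positivity is feasibility of
$$M=\sum_SM_S,\qquad A_i=\sum_{S\ni i}A_{S,i},\qquad M_S+\sum_{i\in S}\delta_iA_{S,i}\succ0\quad(\delta\in\{\pm1\}^S), \tag{3}$$
where $S$ runs over the $k$-element subsets. There are at most $(2q)^k$ LMIs, and (3) is jointly linear in the pencil and the new variables.

**Definition 2.** A set of indices is a *chain* if $A_i=c_i\,\mathrm{He}\big(\ell\,(s^{e_i}\phi)^T\big)$ on this set. Here the real vector $\ell$ and $\phi\in\mathbb R^p[s]$ are common to the set, $c_i\in\mathbb R$, the $e_i$ are nonnegative integers, and $\deg(s^{e_i}\phi)\le N$. A system of pencils $\mathcal A_\alpha$ with constant terms $M_\alpha$ has *width* $\kappa$ if it has at most $\kappa$ pencils, the indices of each split into at most $\kappa$ chains, and $\operatorname{rank}(M_\alpha-M_1)\le\kappa$.

Thus an interval polynomial of any degree contributes one chain.

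**Remark 1.** For real $K\succ0$, the one-chain pencil
$$\begin{bmatrix}K^{-1}&\delta\\ \delta^T&\gamma\end{bmatrix} \tag{4}$$
is positive exactly when $\gamma>\max_\delta\delta^TK\delta$. The test in [1, Lemma 1] requires a diagonal $R\succ K$ with $\operatorname{tr}R<\gamma$. For $K=4I_3-\mathbf 1\mathbf 1^T$ the maximum is $11$, whereas pairing $R-K$ with $(3I-\mathbf 1\mathbf 1^T)/2\succeq0$ gives $\operatorname{tr}R>12$. Hence that test is not necessary. In general, approximating the square root of the maximum within a constant factor below $\sqrt{\pi/2}$ is NP-hard [11, Theorem 1.3].

## III. Characterization of Interval Uncertainties by Local Conditions

Three lemmas are given first, and the main theorem is then derived from them.

Let $X$ be a finite set, $t:X\to[0,1]$ a function, and $\mathcal H=\mathbb C^X$ with the standard inner product. Products of elements of $\mathcal H$ are pointwise. A finite family $c_iK_{e_i}(t)\psi$, with $\psi\in\mathcal H$ and real $c_i$, is *ordered* if $K_e\ge0$ and
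$$K_e(t)K_{e'}(t')\ge K_e(t')K_{e'}(t)\qquad(e\le e',\ t\le t'). \tag{5}$$
It is a *Bernstein family* if $K_e(t)$ is $B_e(t)=t^e(1-t)^{\bar e-e}$, $0\le e\le\bar e$. All minors of the kernel $B_e(t)$, with $e$ and $t$ in increasing order, are nonnegative [15].

In the lemmas, $0<\eta\le1/4$, and $C$ denotes constants depending only on the integer $r$. Its value may change from line to line.

**Lemma 1.** *Let $(R_i)$ be a union of at most $r$ ordered families. There are a partition of the indices into groups, and vectors $g_i$ in a finite-dimensional Hilbert space containing $\mathcal H$, such that:*

*(a) vectors $g_i$ from different groups are orthogonal;*

*(b) within each group, the $g_i$ are real multiples of at most $\eta^{-C}$ vectors;*

*(c) $\sum_i\|R_i-g_i\|\le C\eta\sum_i\|R_i\|$.*

**Proof of Lemma 1:** Give index $i$ the weight $\|R_i\|$. Deleting an index means setting $g_i=0$. The deleted indices form one group, which includes those of weight zero. It suffices to delete a fraction $C\eta$ of the weight and to move each remaining normalized vector by at most $C\eta$.

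*Step 1: One family.* Scale $K_e$ so that the vectors $u_e=K_e(t)\psi$ that occur have norm one, and put $\rho_{ee'}=\langle u_e,u_{e'}\rangle\in[0,1]$. By (5) and the Cauchy-Binet formula, the $2\times2$ minors of $\rho$ are nonnegative. Hence
$$\rho_{ee''}\le\rho_{ee'}\rho_{e'e''}\qquad(e\le e'\le e''). \tag{6}$$
Let $e(1)$ be the least exponent, and let $e(c+1)$ be the first $e>e(c)$ with $\rho_{e(c)e}<1-\eta^2$. Replace each $u_e$ by the last $u_{e(c)}$ with $e(c)\le e$, which inherits its weight. This moves it by at most $\sqrt2\eta$. By (6), $\rho_{e(c)e(c')}\le(1-\eta^2)^{c'-c}$ for $c<c'$.

Let $\nu_c$ be the distribution of $t$ under the probability $|u_{e(c)}|^2$ on $X$. Choose quantiles $t_c^-\le t_c^+$ with
$$\nu_c(t<t_c^-)\le\eta^2\le\nu_c(t\le t_c^-),\qquad \nu_c(t>t_c^+)\le\eta^2\le\nu_c(t\ge t_c^+).$$
Suppose that $c<c'$ and $t_c^+\ge t_{c'}^-$. Expand $\rho_{e(c)e(c')}^2$ as a double sum, keep the terms with $t\ge t'$, and apply (5). This gives
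$$\rho_{e(c)e(c')}^2\ge(\nu_c\times\nu_{c'})(t\ge t')\ge\eta^4.$$
With $D=\lceil\eta^{-4}\rceil$ we have $(1-\eta^2)^D<\eta^2$. Therefore $t_c^+<t_{c'}^-$ whenever $c'-c\ge D$.

Set $u_{e(c)}$ to zero where $t\notin[t_c^-,t_c^+]$ and renormalize it, which moves it by at most $2\eta$. Cut the sequence of selected vectors into runs of length $D$, and delete the runs in the lightest residue class modulo $\lceil1/\eta\rceil$. Call the remaining maximal consecutive stretches *packets*. Each has at most $D'=D\lceil1/\eta\rceil$ vectors. Assign to each packet the convex hull of its quantile intervals. Within one family these closed intervals are disjoint.

*Step 2: Grouping the packets.* Over all families, each point lies in at most $r$ packet intervals. The Cauchy-Schwarz inequality on the supports then gives $\sum_{u'}|\langle u,u'\rangle|^2\le rD'$ for each remaining vector $u$. Join two packets if the sum of $|\langle u,u'\rangle|^2$ between them exceeds $\eta^4$. This graph has degree at most $D''=rD'^2\eta^{-4}$, and joined packets have intersecting intervals.

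In any induced subgraph, a ball of radius $l$ has at most $((2l+1)(D''+1))^r$ vertices. To see this, take its breadth-first tree. The paths from the root to the intervals reaching farthest left and right have at most $2l+1$ vertices, and they cover every interval of the tree. Removing them leaves at most $(2l+1)D''$ trees of depth at most $l$, in which each point is covered at most $r-1$ times. The bound follows by induction on $r$.

Take a heaviest packet, and the least $l$ such that the ball of radius $l+1$ around it weighs at most $1+\eta$ times the ball of radius $l$. Then
$$(1+\eta)^l\le((2l+1)(D''+1))^r,$$
so $l\le\eta^{-C}$. Make the ball of radius $l$ a group, delete its outside neighbors, and repeat on the rest. At most a fraction $\eta$ of the weight is deleted. Each group has at most $\eta^{-C}$ vectors, and no edge joins two groups.

*Step 3: Orthogonalization.* Let $\Gamma$ be the Gram matrix of the remaining unit vectors, and let $\Gamma_0$ be its block diagonal part with respect to the groups. Order the packets by left endpoint. Write $\Gamma_0-\Gamma=W+W^*$, where row $u$ of $W$ has entries only in earlier packets. Each interval meets fewer than $r$ earlier ones, so each row has squared norm at most $r\eta^4$. Thus
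$$\Gamma_0\preceq\Gamma+\Gamma_1,\qquad\Gamma_1=\eta^2I+\eta^{-2}WW^*,$$
and the diagonal entries of $\Gamma_1$ are at most $C\eta^2$.

Take vectors $u^1\perp\mathcal H$ with Gram matrix $\Gamma_1$, and vectors $u^0$ with Gram matrix $\Gamma_0$. The map $U:u+u^1\mapsto u^0$ is a contraction between their spans. The vectors
$$\tilde u=U^*u^0\oplus(I-UU^*)^{1/2}u^0$$
have Gram matrix $\Gamma_0$ and satisfy $\langle u+u^1,\tilde u\rangle=1$. Hence $\|u+u^1-\tilde u\|=\|u^1\|$ and $\|u-\tilde u\|\le C\eta$. Replacing $u$ by $\tilde u$ completes the proof. ∎

Some terms of a pencil can be much less significant than their norms indicate. The next lemma allows the errors to be measured modulo a small subspace.

**Lemma 2.** *Let $(\varphi_i)$ be a Bernstein family, and let $H\subseteq\mathcal H$ have dimension at most $r$. There are a subspace $F$ of dimension at most $2r$ and an ordered family $R_i\in\varphi_i+F$ with $\sum_i\|R_i\|\le C\sum_i\operatorname{dist}(\varphi_i,H)$.*

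**Proof of Lemma 2:** Start with $F=0$, and let $\varphi_i^\perp$ be the component of $\varphi_i$ orthogonal to $F$. Among the normalized nonzero $\varphi_i^\perp$, let $u$ be closest to $H$. If there is none, or if $\operatorname{dist}(u,H)\ge1/2$, stop. Otherwise add $u$ to $F$ and repeat.

By the choice of $u$, each step at most doubles $\operatorname{dist}(\varphi_i^\perp,H)$. The added vectors are orthonormal, and their projections on $H$ have squared norm above $3/4$. Hence the process stops after $h\le2r$ steps, with
$$\operatorname{dist}(\varphi_i,F)\le2^{h+1}\operatorname{dist}(\varphi_i,H).$$
The space $F$ is spanned by $h$ members of the family, whose exponents will be called pivots.

Choose $h$ points of $X$ at random, with probability proportional to the squared modulus of the determinant of these members at those points. Let $\tilde B_e$ be $B_e$ minus the combination of the pivot functions that agrees with it at the chosen points. Each entry of $\tilde B_e(t)\psi$ is a bordered determinant divided by the chosen determinant. The Cauchy-Binet formula therefore gives
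$$\mathbb E\|\tilde B_e(t)\psi\|^2\le(h+1)\operatorname{dist}(B_e(t)\psi,F)^2.$$
So for some choice, $R_i=c_i\tilde B_{e_i}(t)\psi$ satisfies the required bound.

Let $\sigma_e$ be $-1$ to the power of the number of pivots above $e$. Define $\sigma(t)$ in the same way from the chosen values of $t$. The kernel $\tilde B$ is a Schur complement of $B$, so its minors are bordered minors of $B$ divided by a positive minor. Sorting the rows and columns shows that $\sigma_e\sigma(t)\tilde B_e(t)$ has nonnegative minors. Absorbing $\sigma_e$ into $c_i$ and $\sigma(t)$ into $\psi$ shows that $(R_i)$ is ordered. ∎

Now fix subspaces $H_\alpha\subseteq\mathcal H$ whose sum $H$ has dimension at most $r$. A *model* is a contraction $T$ from $\mathcal H$ into the $L^2$ space of a probability space, with two properties: $T$ is isometric on $H$, and $Th\cdot Th'=0$ almost surely when $h,h'$ lie in different $H_\alpha$. For a unit vector $\lambda\in H$, put
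$$[\varphi]_{\lambda,T}=\mathbb E\big|\operatorname{Re}(\overline{T\lambda}\,T\varphi)\big|.$$
This is a real seminorm bounded by $\|\varphi\|$. Models restrict to subspaces containing $H$, and extend by zero to larger spaces.

**Lemma 3.** *Let $(\varphi_i)$ be a union of at most $r$ Bernstein families, and let the unit vector $\lambda_i\in H$ depend only on the family of $i$. Let $v_i\ge0$. Suppose that for every set $S$ of at most $k$ indices, some model satisfies $[\varphi_i]_{\lambda_i,T}\ge v_i$ for all $i\in S$. If $k\ge\eta^{-C}$, then*
$$\sum_iv_i\le(1+C\eta)V,\qquad V=\sup_T\sum_i[\varphi_i]_{\lambda_i,T}.$$

**Proof of Lemma 3:** *Step 1: Decomposition.* Take a model $T$ and one of the vectors $\lambda$. Let $\Xi$ map $\mathcal H$ isometrically to circular complex Gaussian variables independent of $T$, and let $\Pi_H$ be the projection on $H$. Then $T'=T\Pi_H+T\lambda\cdot\Xi(I-\Pi_H)$ is a model. By symmetry of $\Xi$, we have $[\varphi]_{\lambda,T'}\ge\operatorname{dist}(\varphi,H)/\sqrt\pi$. Summing over the families gives $\sum_i\operatorname{dist}(\varphi_i,H)\le CV$.

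Apply Lemma 2 to each family. This gives $\varphi_i=h_i+R_i$ with $\sum_i\|R_i\|\le CV$, where all $h_i$ lie in one space $F\supseteq H$ of dimension at most $C$. Lemma 1 then gives groups $G$ and vectors $g_i$. Let $\mathcal K_G$ be the span of the $g_i$ with $i\in G$. Set
$$\varphi_i'=h_i+g_i,\qquad v_i'=\max(v_i-\|R_i-g_i\|,0).$$
The hypothesis holds for these data, and it suffices to find a model with
$$\sum_i[\varphi_i']_{\lambda_i,T}\ge\sum_iv_i'-C\eta V. \tag{7}$$

On the real vector space $F$ define the seminorm $|h|_\lambda=\sup_T[h]_{\lambda,T}$. Its unit sphere has a $1/4$-net of size at most $C$. For each net point choose a model giving it value at least $3/4$. Every $h_i$ has value at least $|h_i|_{\lambda_i}/2$ in one of these models. In any model, $\sum_i[h_i]_{\lambda_i,T}\le V+\sum_i\|R_i\|$. Hence the weights $w_i=|h_i|_{\lambda_i}+\|g_i\|$ satisfy
$$w:=\sum_iw_i\le CV,\qquad v_i'\le w_i.$$
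Discard indices of weight zero. Write $w_G$ and $v_G'$ for sums over a group.

*Step 2: Test indices.* By Lemma 1(b) and $\dim F\le C$, each group splits into at most $\eta^{-C}$ classes in which $\lambda_i=\lambda$ is constant and
$$|h_i/w_i-h_{i'}/w_{i'}|_\lambda+\|g_i/w_i-g_{i'}/w_{i'}\|\le\eta.$$
In each class choose a *test index* maximizing $v_i'/w_i$. A model meeting the targets $v_i'$ at the test indices of $G$ then satisfies
$$[\varphi_i']_{\lambda_i,T}\ge v_i'-\eta w_i\qquad(i\in G). \tag{8}$$

*Step 3: A finite summary of a model on $F$.* For each $\lambda$, take an Auerbach basis of $F$ modulo the null space of $|\cdot|_\lambda$. Its elements have seminorm one, and the coordinates of any $h$ are bounded by $|h|_\lambda$. Given a model $T$, let $\xi$ list the variables $T\lambda$ and $\operatorname{Re}(\overline{T\lambda}\,Th)$, over all $\lambda$ and all basis elements $h$.

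Reweight the probability by a density proportional to
$$1+\sum|T\lambda|^2+\sum|\operatorname{Re}(\overline{T\lambda}\,Th)|,$$
and divide $T$ by the square root of that density. This gives a model with the same seminorms and with $\|\xi\|\le C$ almost surely. Call it *normalized*.

Round $\xi$ to a point $\hat\xi$ of a fixed $\eta$-net of this ball, which has $n_0\le\eta^{-C}$ points. There are functions $\beta_i,\gamma_i$ on the net, independent of $T$, with $|\beta_i|\le Cw_i$, $|\gamma_i|\le C$, and
$$|\beta_i(\hat\xi)-\operatorname{Re}(\overline{T\lambda_i}\,Th_i)|\le C\eta w_i,\qquad|\gamma_i(\hat\xi)-T\lambda_i|\le\eta. \tag{9}$$

For a probability law $\mu$ on the net, define
$$\Phi_G(\mu)=\sup\sum_{i\in G}\mathbb E\big|\beta_i(\hat\xi)+\operatorname{Re}\big(\overline{\gamma_i(\hat\xi)}\,Zg_i\big)\big|.$$
The supremum is over jointly distributed $\hat\xi\sim\mu$ and contractions $Z:\mathcal K_G\to L^2$ with $\mathbb E[Zg\mid\hat\xi]=0$ for all $g$. Then $0\le\Phi_G\le Cw_G$, and
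$$|\Phi_G(\mu)-\Phi_G(\mu')|\le Cw_G\|\mu-\mu'\|_1^{1/2}. \tag{10}$$
To prove (10), keep $(\hat\xi,Z)$ with probability $\min(1,\mu'(\hat\xi)/\mu(\hat\xi))$. Otherwise, set $Z=0$ and redraw $\hat\xi$ proportionally to $(\mu'-\mu)_+$. The new pair is admissible for $\mu'$, and the Cauchy-Schwarz inequality bounds the loss.

*Step 4: Sampling the groups.* Put $J=\lceil n_0\eta^{-4}\rceil$. Call $G$ *heavy* if $w_G>\eta w/J^2$, and *light* otherwise. There are at most $\eta^{-C}$ heavy groups. Let $w'$ be the total light weight. If $w'\le\eta w$, a model for the test indices of the heavy groups gives (7) by (8). So assume $w'>\eta w$.

Draw light groups $G_1,\dots,G_J$ independently with probabilities $w_G/w'\le J^{-2}$. They are distinct with probability above $1/2$. The laws $\mu$ have an $\eta^2$-net in $\|\cdot\|_1$ of size at most $(3/\eta^2)^{n_0}$. At each point of this net, Hoeffding's inequality bounds by $e^{-2J\eta^2}$ the probability that
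$$\frac1J\sum_{l=1}^J\frac{\Phi_{G_l}(\mu)-v'_{G_l}}{w_{G_l}}\le\frac1{w'}\sum_{G\text{ light}}\big(\Phi_G(\mu)-v_G'\big)+C\eta \tag{11}$$
fails. The sum of these probabilities is below $1/2$. By (10), there is therefore a sample of distinct groups for which (11) holds for every $\mu$.

The heavy and sampled groups have at most $\eta^{-C}$ test indices. By hypothesis, a normalized model $T_0$ satisfies (8) on all these groups. Let $\hat\xi$ be its summary and $\mu$ the law of $\hat\xi$.

The map $g\mapsto\mathbb E[T_0g\mid\hat\xi]$ is a contraction of rank at most $n_0$. The squares of its norms on the orthogonal spaces $\mathcal K_{G_l}$ thus sum to at most $n_0$. The mean of these norms is at most $\sqrt{n_0/J}\le\eta$. Use $Zg=T_0g-\mathbb E[T_0g\mid\hat\xi]$ in the definition of $\Phi_{G_l}(\mu)$. By (8) and (9), the left side of (11) is at least $-C\eta$. Hence
$$\sum_{G\text{ light}}\Phi_G(\mu)\ge\sum_{G\text{ light}}v_G'-C\eta w. \tag{12}$$

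*Step 5: One model for all groups.* For each light $G$, choose $Z_G$ attaining $\Phi_G(\mu)$ within $\eta w_G$. Realize $T_0$ and all $Z_G$ on one probability space, conditionally independent given $\hat\xi$. Their ranges are mutually orthogonal, since the $Z_G$ have conditional mean zero.

Let $\Pi_G$ project on $\mathcal K_G$, and let $\Pi_0$ project on the sum of $F$ and the heavy spaces. Define
$$T=T_0\Pi_0+\sum_{G\text{ light}}Z_G\Pi_G(I-\Pi_0).$$
This is a contraction that agrees with $T_0$ on the range of $\Pi_0$. Thus it is a model, and (8) persists for the heavy groups.

For $i$ in a light group $G$, we have $\|Tg_i-Z_Gg_i\|\le2\|\Pi_0g_i\|$. The light spaces are orthogonal to the heavy ones, so $\sum_{G\text{ light}}\|\Pi_0\Pi_G\|^2\le\dim F$. The total error is at most
$$2\sum_{G\text{ light}}w_G\|\Pi_0\Pi_G\|\le2w\sqrt{\eta\dim F}/J\le C\eta w.$$
Together with (9) and (12), this proves (7). ∎

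The main result can now be established.

**Theorem 1.** *For every $\kappa$ there is a constant $c$ with the following property. Let $0<\varepsilon\le1$ and $k\ge(2/\varepsilon)^c$, and let $(\mathcal A_\alpha)$ have width $\kappa$. If all the pencils $\mathcal A_\alpha((1+\varepsilon)\delta)$ are positive, then there is one Hermitian $\Delta$ such that all the pencils*
$$\mathcal A_\alpha(\delta)-\Lambda(\Delta)$$
*are $k$-positive. For real data, $\Delta$ and the summands can be taken real.*

**Proof of Theorem 1:** The last statement follows by taking real parts. Regard the index sets $I_\alpha$ of the pencils as disjoint, and suppose that no $\Delta$ exists.

*Step 1: Separation.* The $k$-positive pencils form an open convex cone. Separate the product of these cones from the affine space of systems $(\mathcal A_\alpha-\Lambda(\Delta))_\alpha$. This gives Hermitian matrices $Y^\alpha$ and $Y_i$, not all zero, such that with $Y=\sum_\alpha Y^\alpha$,
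$$E_0YE_1^T+E_1YE_0^T=0,\qquad \sum_\alpha\operatorname{tr}M_\alpha Y^\alpha+\sum_i\operatorname{tr}A_iY_i\le0. \tag{13}$$

For $S\subseteq I_\alpha$ with $|S|\le k$, the tuple $(Y^\alpha,(Y_i)_{i\in S})$ is nonnegative on positive pencils. It therefore lies in the convex cone generated by $(\zeta\zeta^*,(\delta_i\zeta\zeta^*)_{i\in S})$ with $\delta_i=\pm1$. This cone is closed because it has a compact base. In particular, $Y^\alpha\succeq0$ and $-Y^\alpha\preceq Y_i\preceq Y^\alpha$, so $\operatorname{tr}Y>0$.

Consequently, for every set $S$ of at most $k$ indices, there are a random label $\mathbf a$, a random vector $\zeta$, and random signs with
$$\mathbb E[1_{\mathbf a=\alpha}\zeta\zeta^*]=Y^\alpha,\qquad\mathbb E[1_{\mathbf a=\alpha}\delta_i\zeta\zeta^*]=Y_i\quad(i\in S\cap I_\alpha). \tag{14}$$

Let the columns of $L$ be the vectors $\ell$ of all chains, together with bases of the ranges of $M_\alpha-M_1$. Then $M_\alpha=M_1+LN_\alpha L^*$ for Hermitian matrices $N_\alpha$. The second moment matrix of $\big(\zeta,(1_{\mathbf a=\alpha}L^*\zeta)_\alpha\big)$ depends only on the $Y^\alpha$. Factor it as $RR^*$, and call the corresponding row blocks $R^0$ and $R^\alpha$. They satisfy $\sum_{\alpha\ge1} R^\alpha=L^*R^0$.

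Let $X$ index the columns of $R$, so that the rows lie in $\mathcal H=\mathbb C^X$. For $\alpha\ge1$, let $H_\alpha$ be the row space of $R^\alpha$. Their sum $H$ has dimension at most $r=2\kappa^3$.

*Step 2: Frequency representation.* By (13), the rows of $(E_0+E_1)R^0$ and of $(E_0-E_1)R^0$ have the same Gram matrix. Hence $(E_0+E_1)R^0=(E_0-E_1)R^0U$ for a unitary $U$. Multiplying $R$ on the right by a unitary matrix, we may assume $U=\operatorname{diag}(e^{2j\theta_x})$.

The blocks of column $x$ of $R^0$ then satisfy $\cos\theta_x\,z_{l+1}=j\sin\theta_x\,z_l$. Thus, for some $\upsilon_x\in\mathbb C^p$,
$$z_l=(j\sin\theta_x)^l(\cos\theta_x)^{N-l}\upsilon_x.$$
Put $t=\sin^2\theta_x$ and $f_i=c_is^{e_i}\phi$. Split each chain by the parity of $e_i$, absorbing one factor $s$ into $\phi$ in the odd part. In a part with polynomials $s^{2e}\phi$ and largest exponent $2\bar e$,
$$(s^{2e}\phi)^TR^0=(-1)^et^e(1-t)^{\bar e-e}\psi,$$
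with $\psi$ independent of $e$. So the rows $f_i^TR^0$ form at most $r$ Bernstein families.

*Step 3: Contradiction.* For $i\in I_\alpha$, let $\tau_i$ be the row of $R^\alpha$ belonging to the vector $\ell$ of its chain, and set $v_i=|\operatorname{tr}A_iY_i|/2$. If $\tau_i=0$, then $v_i=0$ by (14), and the index is dropped. Otherwise put
$$\lambda_i=\tau_i/\|\tau_i\|,\qquad\varphi_i=\|\tau_i\|f_i^TR^0.$$
Sending the rows of $R$ to the corresponding random variables from (14) defines a model. For $i\in S\cap I_\alpha$, it satisfies
$$[\varphi_i]_{\lambda_i,T}=\tfrac12\mathbb E\big[1_{\mathbf a=\alpha}|\zeta^*A_i\zeta|\big]\ge v_i.$$
Apply Lemma 3 with $\eta=\varepsilon/C$, which is possible for a suitable $c$. With (13), it gives
$$\sum_\alpha\operatorname{tr}M_\alpha Y^\alpha\le2\sum_iv_i\le2(1+\varepsilon)V. \tag{15}$$

Conversely, let $T$ be any model. Add $\Xi(I-T^*T)^{1/2}$ to it, where $\Xi$ is an independent Gaussian isometry as before. This makes $T$ an isometry and leaves it unchanged on $H$. By Jensen's inequality, no seminorm decreases.

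Apply $T$ to the rows of $R^0$ to obtain a random vector $\zeta$. Almost surely, at most one block $TR^\alpha$, $\alpha\ge1$, is nonzero. Let $\mathbf a$ be its label, or $1$ if there is none. Then $TR^\alpha=1_{\mathbf a=\alpha}L^*\zeta$. Since $T$ is an isometry,
$$\mathbb E\|\zeta\|^2=\operatorname{tr}Y,\qquad\mathbb E\,\zeta^*M_{\mathbf a}\zeta=\sum_\alpha\operatorname{tr}M_\alpha Y^\alpha.$$
By the hypothesis of the theorem, there is $\epsilon_0>0$, independent of $T$, with
$$\zeta^*M_{\mathbf a}\zeta\ge(1+\varepsilon)\sum_{i\in I_{\mathbf a}}|\zeta^*A_i\zeta|+\epsilon_0\|\zeta\|^2.$$
Taking expectations and then the supremum over $T$ gives
$$\sum_\alpha\operatorname{tr}M_\alpha Y^\alpha\ge2(1+\varepsilon)V+\epsilon_0\operatorname{tr}Y.$$
This contradicts (15). ∎

## IV. Characterization of Robust Stability and Finite Frequency Performance Specifications

The following lemma is a finite frequency form of the common Lyapunov argument in [1], [4]. A direct proof is included for completeness.

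**Lemma 4.** *The vertex conditions (2) imply the three specifications of Section II for all $\delta\in[-1,1]^{2n}$.*

**Proof of Lemma 4:** By convexity, (2) is positive definite on the whole box. Evaluating the first matrix at $\mathbf z(\omega)$ gives $\operatorname{Re}(\chi_\delta/d)(j\omega)>0$. So no polynomial on the segment from $d$ to $\chi_\delta$ has an imaginary-axis zero. All are monic of degree $N$, and hence $\chi_\delta$ is Hurwitz.

Fix $\omega\in\Omega_s$. Put $g_\pm=\chi_\delta\pm\rho_s^{-1}a_\delta x$, $\zeta_\theta=\operatorname{Re}(e^{j\theta}\mathbf z(\omega))$, and $h(\theta)=(g_+^T\zeta_\theta)(g_-^T\zeta_\theta)$. Then
$$h(\theta)+h(\theta+\pi/2)=|\chi_\delta(j\omega)|^2-\rho_s^{-2}|(a_\delta x)(j\omega)|^2.$$
Since $h$ has period $\pi$, the two terms on the left are equal for some $\theta$. If the sensitivity bound fails, both are nonpositive. Then each $\zeta\in\{\zeta_\theta,\zeta_{\theta+\pi/2}\}$ has $(d^T\zeta)(g_\pm^T\zeta)\le0$ for one of the two signs. By (2), $\zeta^T\Theta_s\zeta<0$ unless $\zeta=0$. The two vectors are not both zero, so summing gives $\mathbf z(\omega)^*\Theta_s\mathbf z(\omega)<0$, a contradiction. The other bound is proved in the same way. ∎

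Let $\mathcal D(\rho)$ be the set of $m$th-order controllers that satisfy the vertex conditions when all interval half-widths are multiplied by $\rho$. Let $\mathcal D_k$ be the set of those for which the five pencils (2), with the original widths, are $k$-positive for some admissible $P,\Theta_s,\Theta_t$.

**Theorem 2.** *There is an absolute constant $c$ such that, for $0<\varepsilon\le1$ and $k\ge(2/\varepsilon)^c$,*
$$\mathcal D(1+\varepsilon)\subseteq\mathcal D_k\subseteq\mathcal D(1).$$
*This holds for every SISO interval plant, controller order, fixed central polynomial, pair of frequency intervals, and pair of bounds $\rho_s,\rho_t>0$. The set $\mathcal D_k$ is described by linear equations, two band constraints, and at most $5(4n)^k$ LMIs of size $n+m+1$, all jointly affine in the controller coefficients and the auxiliary variables.*

**Proof of Theorem 2:** The second inclusion and the size bound follow from Definition 1 and (3). Each pencil in (2) has two chains, with $(\ell,\phi)=(d,x)$ and $(d,y)$. The constant terms within each $\pm$ pair differ by a matrix of rank at most two. Hence each line of (2) is a real system of width $2$.

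For a controller in $\mathcal D(1+\varepsilon)$, apply Theorem 1 to each line. Absorb the three resulting terms $\Lambda(\Delta)$ into $\Lambda(P)$, $\Theta_s$, and $\Theta_t$. These variables remain admissible, so the controller lies in $\mathcal D_k$. ∎

The next result involves no central polynomial. Consider
$$\xi^{(n)}+\sum_{l<n}F_l\xi^{(l)}=u,\qquad y=\sum_{l<n}G_l\xi^{(l)},$$
where each entry of the real $p\times p$ matrices $F_l,G_l$ ranges over its own interval. Let $(A_\delta,B,C_\delta)$ be the realization with state $(\xi,\dots,\xi^{(n-1)})$. Quadratic stability, and a quadratic $L_2$ gain below $\gamma$, mean respectively that for some $P\succ0$ the pencil
$$-\mathrm{He}(PA_\delta),\qquad\text{or}\qquad-\begin{bmatrix}\mathrm{He}(PA_\delta)&PB&C_\delta^T\\B^TP&-\gamma I&0\\C_\delta&0&-\gamma I\end{bmatrix}, \tag{16}$$
is positive.

**Theorem 3.** *For every $p$ there is a constant $c$, independent of $n$, with the following property. Let $0<\varepsilon\le1$ and $k\ge(2/\varepsilon)^c$. If a pencil in (16) is positive for some $P\succ0$ when the half-widths are multiplied by $1+\varepsilon$, then with the original widths and the same $\gamma$ it is $k$-positive for some $P'\succ0$.*

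**Proof of Theorem 3:** For $n=1$ there are at most $2p^2$ parameters, so the claim holds for large $c$. Otherwise take $N=n-1$, with the state blocks as $z_0,\dots,z_N$. Fix $P$. Each entry position of $(F_l)_l$ or of $(G_l)_l$ gives one chain, so the pencil has width $2p^2$.

Take a real $\Delta$ from Theorem 1. With $E_0,E_1$ restricted to the state, set $P'=P+E_0^T\Delta E_0$. Since $E_0A_\delta=E_1$ and $E_0B=0$, this subtracts exactly $\Lambda(\Delta)$ from the pencil. Finally, the nominal matrix $A_0$ is Hurwitz and $\mathrm{He}(P'A_0)\prec0$, so $P'\succ0$. ∎

The design procedure is summarized as follows.

**Algorithm 1** (fixed-order design at level $k$).

1. Choose a monic Hurwitz polynomial $d$ of degree $n+m$.
2. Form the five pencils (2), with $x,y,P,\Theta_s,\Theta_t$ as variables.
3. Impose (3) on each pencil, together with the two band constraints.
4. Solve the LMIs. If they are feasible, return $y/x$, which meets the specifications by Lemma 4.

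If the LMIs are infeasible and $k$ is as in Theorem 2, then no controller of this order satisfies the vertex conditions for this $d$ on the box enlarged by $1+\varepsilon$.

**Remark 2.** The comparison is with the common Lyapunov vertex conditions. The conservatism of those conditions themselves, including that due to the choice of $d$, is not removed. The exponent $c$ given by the proof is large and has not been optimized. The theorems bound the size of the LMIs, and no practical running time is claimed.

## V. Illustrative Example

The example shows that no fixed level is exact, and that the level in Theorem 1 must grow as a power of $1/\varepsilon$.

**Example 1.** Given $k\ge1$, put $\nu=\lceil2\sqrt k\rceil$, $q=\nu^2+1$, and $N=q-1$, so that $4k<q\le10k$. For $\varrho>0$, let
$$d=\sum_{l=0}^Nd_ls^l,\qquad d_l=\varrho^{\,l^2-N^2},\qquad\chi_\delta=\sum_{l=0}^Nd_l\Big(1+\frac{\delta_l}{\sqrt q}\Big)s^l.$$
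Consider the one-chain pencil $\mathcal A_P(\delta)=\mathrm{He}(d\chi_\delta^T)-\Lambda(P)$. Put $\rho_*=\sqrt{1+1/(4q^2)}$ and fix $1<\rho<\rho_*$. Then, for small $\varrho$, $\mathcal A_P(\rho_*\delta)$ is positive for some $P$, while $\mathcal A_P(\rho\delta)$ is $k$-positive for no $P$.

It suffices to consider real $P$ and $z$. Put $w_l=d_lz_l$ and $u=\sum_lw_l$, so that
$$z^T\mathcal A_P(\rho\delta)z=2u^2+2\rho u\,\delta^Tw/\sqrt q-z^T\Lambda(P)z. \tag{17}$$
The forms $z^T\Lambda(P)z$ have a basis indexed by pairs $a<b$. Its element is $z_az_b$ if $b-a$ is odd, and $z_az_b-(-1)^{(b-a)/2}z_{(a+b)/2}^2$ otherwise. In the variables $w$, after scaling, the square has a coefficient of modulus $\varrho^{(b-a)^2/2}$. As $\varrho\to0$, this space of forms therefore converges to the space of forms with zero diagonal.

For the first claim, let $z^T\Lambda(P)z$ converge to $u^2-\|w\|^2$. At a vertex with $\sigma=\sum_l\delta_l$, the limit of (17) with $\rho_*$ in place of $\rho$ is
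$$\Big\|w+\frac{\rho_*u\delta}{\sqrt q}\Big\|^2-\frac{u^2}{4q^2}\ \ge\ \frac{u^2}{q^2}\Big(\rho_*^2\big(\sigma+\sqrt q/\rho_*\big)^2-\frac14\Big),$$
by the Cauchy-Schwarz inequality. Here $\sigma+\nu$ is odd and $\sqrt q/\rho_*\in[\nu,\nu+1/2]$, so the last bracket is positive. For $u=0$ the form equals $\|w\|^2$. It is thus positive definite, and it remains so for small $\varrho$.

The second claim uses the knapsack functional of Grigoriev [20]. The average of a polynomial of degree at most $k+2$ over the vertices with sum $\sigma$ is a polynomial in $\sigma$ of degree at most $k+2$. Let $\tilde{\mathbb E}$ denote its value at $\sigma=-\sqrt q$. Then $\tilde{\mathbb E}\,\delta\delta^T=I$.

Fix a pattern on $k$ coordinates, with $k_+$ plus signs and $k_-$ minus signs. Put $q_\pm=(q\pm\sigma)/2$, $q'=q-k$, and $\mu=(\sigma-k_++k_-)/q'$. Let $\bar\delta$ equal the pattern on its coordinates and $\mu$ elsewhere. With $(\cdot)_k$ denoting a falling factorial, sampling without replacement gives
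$$\tilde{\mathbb E}[1_{\rm pattern}\delta\delta^T]=\frac{(q_+)_{k_+}(q_-)_{k_-}}{(q)_k}\Big(\bar\delta\bar\delta^T+0_k\oplus\frac{1-\mu^2}{q'-1}(q'I-\mathbf 1\mathbf 1^T)\Big).$$
This is positive semidefinite, because $q_\pm\ge k$ and $|\mu|\le1$. Hence, if the pencil is $k$-positive, $\tilde{\mathbb E}$ of (17) is nonnegative whenever $w$ is linear in $\delta$.

The orthogonal complement of the forms $z^T\Lambda(P)z$, in the variables $w$, converges to the diagonal matrices. It therefore contains matrices $Y_\varrho\to I$. Substitute $w=-Y_\varrho^{1/2}\delta/\sqrt q$ in (17). The last term has $\tilde{\mathbb E}$ equal to zero for every $P$, and the rest tends to $2-2\rho<0$. This proves the second claim.

Since $\rho$ can be arbitrarily close to one, the conclusion of Theorem 1 at level $k$ requires $\varepsilon\ge\rho_*-1\ge1/(1000k^2)$.

## VI. Conclusion

The exponentially many common Lyapunov vertex LMIs of a SISO interval plant can be replaced by polynomially many, with any prescribed loss $1+\varepsilon$ in the interval widths. For a fixed central polynomial, the replacement is convex in the controller and keeps the finite frequency specifications unchanged. The same accuracy is attained for quadratic stability and the quadratic $L_2$ gain in block companion form with a fixed number of channels. The required level is independent of the system order and lies between two powers of $1/\varepsilon$. Its sharp exponent remains open, as does the existence of LMIs whose size is polynomial in both the order and $1/\varepsilon$.
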